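\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\grd}{\mathrm{grd}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\begin{frontmatter}

\title{Enumeration of canonical systems with a given largest coin \\ for the change-making problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper counts the currency systems in which greedy change-making always uses the fewest coins.
Such systems are called canonical.
In the known characterizations for few types of coins, removing the largest coin of a canonical system leaves a canonical system, apart from a short list of exceptions.
We ask how exceptional these cases are when the largest coin is $N$ and the number of types of coins is unrestricted.
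We prove that the number of canonical systems is asymptotic to $\kappa\, 2^{\lfloor N/3\rfloor}$, where the constant $\kappa$ depends only on $N$ modulo~$3$, and that all but an exponentially small proportion of them are mirror images of numerical semigroups.
Only $3^{N/6+o(N)}$ of them remain canonical when the largest coin is removed, so the exceptional case is the typical one.
More generally, for every fixed $k$, we determine the exponential growth rate of the number of systems whose $k$ longest leading subsystems are all canonical.
\end{abstract}

\end{frontmatter}

\section{Introduction} \label{Section1}

A currency system, or simply a system, is a sequence $C=(c_1,c_2,\ldots,c_n)$ of integer coin values with $1=c_1<c_2<\cdots<c_n$.
Given a positive integer $v$, the change-making problem asks for a way to pay $v$ with as few coins as possible.
The greedy algorithm takes the largest coin that does not exceed $v$ and then treats the remainder in the same way.
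It can fail: in $(1,4,5)$ it pays $8$ as $5+1+1+1$, although $4+4$ is available.
A system in which it never fails is called canonical.

Suzuki and Miyashiro~\cite{SuMi21} characterized the canonical systems with six types of coins by separating two cases.
In the first case, the system remains canonical when its largest coin is removed, and a classical theorem applies.
In the second case, the largest coin repairs a noncanonical system.
The second case looks exceptional.
It does not occur for four types of coins, and it consists of one special family for five types and three special families for six types.

This paper asks whether the second case stays exceptional for large systems.
We fix the largest coin $N$, allow any number of types of coins, and count the canonical systems in each case.
The total turns out to have order exactly $2^{N/3}=(1.2599\ldots)^N$, and we give an asymptotic formula for it.
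The first case accounts for only $3^{N/6+o(N)}=(1.2009\ldots)^{N+o(N)}$ systems.
Thus, as $N\to\infty$, almost every canonical system is a noncanonical system repaired by its largest coin.

The count rests on a characterization that covers all but an exponentially small proportion of the canonical systems with largest coin $N$: they are obtained from suitable numerical semigroups by the reflection $x\mapsto N-x$.
To our knowledge, neither this description nor the exponential growth rate of the number of canonical systems was known.

Section~\ref{Section2} gives the definitions, states the main result, and reviews earlier work.
Section~\ref{Section3} proves the characterization and the asymptotic formula.
Section~\ref{Section4} counts the systems that stay canonical while several coins are removed, describes a random canonical system, and concludes.

\section{Canonical systems and their enumeration} \label{Section2}

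\subsection{Definitions and the main statement} \label{Section2.1}

Let $\grd_C(v)$ be the number of coins that the greedy algorithm uses to pay $v$ in $C$, and let $\opt_C(v)$ be the smallest possible number.
Both are zero for $v=0$.
A value $v$ with $\opt_C(v)<\grd_C(v)$ is a \emph{counterexample}, and $C$ is \emph{canonical} if it has no counterexample.
The systems $(c_1,\ldots,c_i)$ for $1\le i\le n$ are the \emph{leading subsystems} of $C$.
We write $C'=(c_1,\ldots,c_{n-1})$.

When $C'$ is canonical, the one-point theorem decides whether $C$ is canonical.

\begin{thm}[Magazine, Nemhauser, and Trotter~\cite{MaNeTr75}, Hu and Lenard~\cite{HuLe76}] \label{Thm:onepoint}
Let $C'$ be canonical and let $p=\lceil c_n/c_{n-1}\rceil$.
Then $C$ is canonical if and only if $\grd_C(pc_{n-1})\le p$.
\end{thm}

\noindent
The canonical systems with $C'$ noncanonical were determined for $n\le5$ by Adamaszek and Adamaszek~\cite{AdAd10}, Cowen, Cowen, and Steinberg~\cite{CoCoSt08}, and Cai~\cite{Cai09}.
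The case $n=6$ is due to Suzuki and Miyashiro~\cite{SuMi21}, and Van Cott and Zhang~\cite{VaZh23} obtained it independently in a simpler form.
For general $n$, special families are given in~\cite{AdAd10,VaZh23}, and the following partial characterization is known.

\begin{thm}[Suzuki and Miyashiro~\cite{SuMi21}] \label{Thm:SM}
Let $n\ge5$ and $c_n=2c_{n-1}-c_2$.
Then $C$ is canonical and $C'$ is noncanonical if and only if $C=(1,2,\ldots,n-3,a,a+1,2a)$ for some $a>n-2$.
\end{thm}

\noindent
These systems consist of an initial run, a middle block, and an isolated largest coin.
We shall see that a typical canonical system has the same three parts, with a long and essentially arbitrary middle block.

From now on, $N=c_n\ge2$, and intervals are sets of integers.
We put $c_0=0$, $c_{n+1}=\infty$, and $S=\{c_0,c_1,\ldots,c_n\}$.

\begin{definition}
A \emph{hole} of $C$ is a positive integer that is not a coin; in particular, every integer larger than $N$ is a hole.
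The \emph{gaps} of $C$ are the differences $c_i-c_{i-1}$ for $1\le i\le n$, and $c_n-c_{n-1}$ is the \emph{last gap}.
The system is \emph{full} if no hole is smaller than its last gap.
\end{definition}

\begin{definition}
A \emph{numerical semigroup} is a set $\Lambda\subseteq\mathbb{Z}_{\ge0}$ that contains $0$, is closed under addition, and has finite complement.
Its \emph{multiplicity} $m(\Lambda)$ is its least positive element, and its \emph{Frobenius number} $F(\Lambda)$ is the largest integer not in $\Lambda$.
We denote by $C(\Lambda,N)$ the increasing sequence of the numbers $N-\lambda$ with $\lambda\in\Lambda$ and $\lambda<N$.
\end{definition}

For example, $\Lambda=\{0,3,4,6,7,8,\ldots\}$ has multiplicity $3$ and Frobenius number $5$, and $C(\Lambda,8)=(1,2,4,5,8)$ is the smallest system in Theorem~\ref{Thm:SM}.
The systems $(1,2,5,6,10)$ and $(1,5,10,25)$ are canonical but not full.

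Let $A(N)$ be the number of canonical systems with largest coin $N$.
For $m,j\ge1$, let $\sigma(m,j)$ be the number of numerical semigroups with multiplicity $m$ and Frobenius number $2m+j$.
Put $s_j=\sigma(j+1,j)$, so that $s_1=1$, $s_2=2$, and $s_3=7$.
Our main statement is the following.

\begin{proposition} \label{Pro:main}
There is a constant $\theta$ with $1<\theta<2^{1/3}$ such that (a), (b), and (c) hold for $N\ge2$.
\begin{itemize}
\item[(a)] The map $\Lambda\mapsto C(\Lambda,N)$ is a bijection from the numerical semigroups with $F(\Lambda)+m(\Lambda)\le N$ onto the full canonical systems with largest coin $N$.
\item[(b)] Only $O(\theta^N)$ canonical systems with largest coin $N$ are not full.
\item[(c)] If $N\equiv\rho \pmod 3$ with $\rho\in\{0,1,2\}$, then $A(N)=\kappa_\rho\,2^{\lfloor N/3\rfloor}+O(\theta^N)$, where
\begin{equation} \label{Eq:kappa}
\kappa_\rho=1+\frac{2^\rho}{3}+\sum_{j=1}^{\infty}s_j\,2^{\lfloor(\rho-j)/3\rfloor-j}<\infty .
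\end{equation}
\end{itemize}
\end{proposition}

\noindent
The proof occupies Section~\ref{Section3}.

\subsection{Related results on enumeration} \label{Section2.2}

The only earlier theorem on change-making that our proofs require is a bound on the smallest counterexample.

\begin{thm}[Kozen and Zaks~\cite{KoZa94}] \label{Thm:KZ}
A noncanonical system has a counterexample smaller than $c_{n-1}+c_n$.
\end{thm}

The closest enumerative results concern numerical semigroups.
Backelin~\cite{Ba90} proved that the number of semigroups with Frobenius number $f$ is asymptotic to a multiple of $2^{f/2}$, with a factor depending on the parity of $f$.
Li~\cite{Li22} counted the semigroups with Frobenius number $f$ and multiplicity $m$ up to a subexponential factor when $f/m$ is bounded, extending a method of Zhu~\cite{Zhu22}.
In particular, Li's theorem gives $s_j=6^{j/2+o(j)}$.
Li also showed that there are $2^{f/3+o(f)}$ semigroups of maximal embedding dimension with Frobenius number~$f$.
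These include the sets $\{0\}\cup(m(\Lambda)+\Lambda)$ with $F(\Lambda)+m(\Lambda)=f$.

The count of the semigroups in Proposition~\ref{Pro:main}(a) is therefore close to known results, and our Lemmas~\ref{Lem:sigma} and~\ref{Lem:fullcount} follow the pattern of~\cite{Li22}.
The main new points are the correspondence (a), the bound (b) for the systems outside that correspondence, and the results of Section~\ref{Section4}.
We borrow two ideas from~\cite{Li22,Zhu22}: one forbidden sum pairs the residue classes, and many forbidden sums define an almost regular graph.
Those papers treat the graph by a homomorphism inequality.
We use instead the container method for independent sets, due to Kleitman and Winston~\cite{KlWi82} and Sapozhenko; see the survey~\cite{Sa15}.

Finally, we mention some other neighboring work.
Pearson~\cite{Pe05} gave a polynomial-time test for a single system to be canonical.
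Young~\cite{Yo24} studied systems all of whose leading subsystems are canonical.
P\'erez-Ros\'es, Serradilla-Merinero, and Bras-Amor\'os~\cite{PeSeBr24} studied greedy representations in the numerical semigroup generated by the coins, which is a different construction from our reflection.

\section{Enumeration of canonical systems with a given largest coin} \label{Section3}

In this section we prove Proposition~\ref{Pro:main}.
For a positive integer $g$, call a set $X\subseteq\mathbb{Z}_{\ge0}$ \emph{$g$-closed} if $x\in X$ and $x\ge g$ imply $x-g\in X$.
Such a set meets each progression $r,r+g,r+2g,\ldots$ with $0\le r<g$ in an initial segment.
A finite $g$-closed set is thus determined by its number of elements in each residue class modulo $g$.
We write $X+X=\{x+x' : x,x'\in X\}$.

We start with three short lemmas.
The first is a standard observation; see~\cite[Section~2]{AdAd10}.

\begin{lemma} \label{Lem:pair}
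Let $C$ be canonical, let $0\le i\le n$, and let $h$ be a hole with $h<c_{i+1}-c_i$.
Then $c_i+h\notin S+S$.
\end{lemma}
\begin{proof}
No such hole exists for $i=0$.
For $i\ge1$, the greedy payment of $c_i+h$ begins with $c_i$, so $\grd_C(c_i+h)=1+\grd_C(h)\ge3$.
Every element of $S+S$ can be paid with at most two coins.
\end{proof}

\begin{lemma} \label{Lem:closed}
Let $C$ be canonical with last gap $m$, and let $g=c_{n-1}-c_{n-2}$.
\begin{itemize}
\item[(a)] If $a,b\in S$ and $a+b\ge N$, then $a+b-N\in S$.
\item[(b)] The set $S$ is $m$-closed, and every gap of $C$ is at most $m$.
\item[(c)] The set $S\cap[0,m-1]$ is $g$-closed.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Lemma~\ref{Lem:pair} with $i=n$.
Taking $b=c_{n-1}$ in (a) shows that $S$ is $m$-closed.
If $c_i-c_{i-1}>m$, then $c_i-m$ would be an element of $S$ strictly between $c_{i-1}$ and $c_i$.
This proves (b).
For (c), let $a\in S$ and $g\le a<m$.
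Then $c_{n-1}+(a-g)=c_{n-2}+a\in S+S$, so $a-g$ is not a hole by Lemma~\ref{Lem:pair} with $i=n-1$.
\end{proof}

\begin{lemma} \label{Lem:bijection}
Proposition~\ref{Pro:main}(a) holds, and the last gap of $C(\Lambda,N)$ is $m(\Lambda)$.
\end{lemma}
\begin{proof}
Let $\Lambda$ have multiplicity $m$ and Frobenius number $F\le N-m$.
If $m=1$, then $C(\Lambda,N)=(1,2,\ldots,N)$, which is full and canonical with last gap $1$.
Suppose that $m\ge2$.
Then $F\ge1$, and hence $m<N$.
Since $\Lambda$ contains every integer larger than $N-m$, the set
\[
S=\{x\in[0,N] : N-x\in\Lambda\}
\]
contains $[0,m-1]$.
Thus $C=C(\Lambda,N)$ is a full system with largest coin $N$ and last gap $m$.

If $a,b\in S$ and $a+b\ge N$, then $N-(a+b-N)=(N-a)+(N-b)\in\Lambda$, so $a+b-N\in S$.
As in the proof of Lemma~\ref{Lem:closed}(b), it follows that every gap is at most $m$.
For $0<v<N$, the first greedy step therefore leaves a remainder in $[0,m-1]\subseteq S$.
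Hence $\grd_C(v)\le2$ for $v<N$, and $\grd_C(v)\le3$ for $v<2N$.

Suppose that $C$ is noncanonical.
By Theorem~\ref{Thm:KZ}, it has a counterexample $v<2N$.
Since $v$ is not a coin, we must have $\opt_C(v)=2$ and $\grd_C(v)=3$.
Thus $v\ge N$ and $v\in S+S$.
But then $v-N\in S$ and $\grd_C(v)\le2$, a contradiction.

Conversely, let $C$ be full and canonical with last gap $m$.
Let $\Lambda$ consist of the numbers $N-x$ with $x\in S$ and all integers larger than $N$.
By Lemma~\ref{Lem:closed}(a), $\Lambda$ is closed under addition, and its multiplicity is $m$.
Since $[0,m-1]\subseteq S$, we have $F(\Lambda)\le N-m$.
The two constructions are mutually inverse.
\end{proof}

\noindent
Lemma~\ref{Lem:bijection} also explains the two families in~\cite[Section~6]{AdAd10}, whose leading subsystems of lengths $4,\ldots,n-1$ are all noncanonical.
They are the systems $C(\Lambda,2a)$, where $\Lambda$ is generated by $3$ and an integer $a\ge4$ that is not divisible by~$3$.

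The remaining argument has three steps.
Lemmas~\ref{Lem:container}--\ref{Lem:gap} bound the number of canonical systems by using many holes at once.
Lemma~\ref{Lem:onehole} gives a second bound from a single hole, and Theorem~\ref{Thm:nonfull} combines the two bounds to prove part~(b).
Lemmas~\ref{Lem:sigma} and~\ref{Lem:fullcount} then count the full systems.

\begin{lemma} \label{Lem:container}
Let $0\le z\le y$ and $d\ge1$ be integers, and let $T\subseteq[z,y]$ have $d^2$ elements.
There is a family of at most $(y+2)^{(y+1)/d}$ subsets of $[0,z]$, each of size at most $(1+1/d)(y+1)/2$, such that every $X\subseteq[0,z]$ with $(X+X)\cap T=\emptyset$ is contained in a member of the family.
\end{lemma}

\noindent
This is a form of the graph container lemma, and a proof is included in \ref{appendA}.

Put $d=\lceil N^{1/3}\rceil$, and let $u(C)$ be the $d^2$th smallest hole of $C$.
Note that $u(C)\le N+d^2$.
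We call a pair $(\alpha,\beta)$ of real numbers \emph{admissible} if $\alpha,\beta\ge1$ and
\[
b\le\alpha\beta^{\,b-1}\qquad\text{for every positive integer } b.
\]
The pairs $(2^{1/3},2^{2/3})$ and $(4/3,3/2)$ are admissible.
Indeed, both satisfy the inequality for $b=1,2$, and $(b+1)/b\le3/2\le\beta$ for $b\ge2$.

The symbol $E(N)$ denotes a factor of the form $2^{O(N^{2/3}\log N)}$, whose implied constant may change from line to line and may depend on the admissible pair.
It absorbs every fixed power of $N$.

\begin{lemma} \label{Lem:count}
Let $(\alpha,\beta)$ be admissible, let $t\in\{0,1,2\}$, and fix integers $m$, $z$, and $u$.
The number of canonical systems with largest coin $N$ and last gap $m$ that satisfy
\[
c_{n-t}=z,\qquad u(C)=u,\qquad u<c_{n-t+1}-c_{n-t}
\]
is at most $\alpha^m\beta^{(z-u)/2}E(N)$.
\end{lemma}
\begin{proof}
We may assume that such a system exists, so that $z+u=O(N)$.
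The coins larger than $z$ are among $N-m$ and $N$.
Hence the system is determined by $X=S\cap[0,z]$, which is $m$-closed by Lemma~\ref{Lem:closed}(b).

Fix the set $H$ of the $d^2$ smallest holes; there are at most $u^{d^2}=E(N)$ choices.
Let $B=[0,u]\setminus H$.
Since $u<c_{n-t+1}$, we have $B\subseteq X$.
By Lemma~\ref{Lem:pair} with $i=n-t$, the set $X+X$ is disjoint from $T=z+H$.
Apply Lemma~\ref{Lem:container} with $y=z+u$.
It shows that $X$ lies in one of $E(N)$ sets $U$ with $|U|\le(z+u)/2+O(N^{2/3})$.
Fix such a set $U$ containing $B$.
As $|B|=u+1-d^2$, we have
\[
|U|-|B|\le\frac{z-u}{2}+O(N^{2/3}).
\]

For $0\le r<m$, let a subscript $r$ denote the part of a set that is congruent to $r$ modulo $m$.
The set $X$ is determined by the numbers $|X_r|$, and $|B_r|\le|X_r|\le|U_r|$.
The number of possibilities for $X$ is therefore at most
\[
\prod_{r=0}^{m-1}\bigl(|U_r|-|B_r|+1\bigr)\le\alpha^m\beta^{|U|-|B|}\le\alpha^m\beta^{(z-u)/2}E(N).
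\]
Summing over $H$ and $U$ completes the proof.
\end{proof}

\begin{lemma} \label{Lem:gap}
Let $(\alpha,\beta)$ be admissible.
The number of canonical systems with largest coin $N$ and last gap $m$ is at most $\alpha^m\beta^{(N-m)/2}E(N)$.
\end{lemma}
\begin{proof}
Fix $u=u(C)$.
If $u\ge m$, apply Lemma~\ref{Lem:count} with $t=0$ and $z=N$.
If $u<m$, apply it with $t=1$ and $z=N-m$.
In both cases $z-u\le N-m$, and there are $O(N)$ values of $u$.
\end{proof}

With the pair $(2^{1/3},2^{2/3})$, Lemma~\ref{Lem:gap} already gives $A(N)\le2^{N/3}E(N)$.
To obtain an exponential saving for the systems that are not full, we need a bound that uses only one hole.

\begin{lemma} \label{Lem:onehole}
Fix $m$ and a proper subset $R$ of $[0,m-1]$.
At most $(N+1)^2\,10^{N/10}$ canonical systems with largest coin $N$ and last gap $m$ satisfy $S\cap[0,m-1]=R$.
\end{lemma}
\begin{proof}
We may assume that $m<N$ and $0\in R$.
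Choose $h\in[0,m-1]\setminus R$, and put $v=N-m+h<N$.
The set $X=S\setminus\{N\}$ is an $m$-closed subset of $[0,v]$, and $v\notin X+X$ by Lemma~\ref{Lem:pair} with $i=n-1$.

For $0\le r<m$, let $\ell_r$ and $x_r$ be the numbers of elements congruent to $r$ modulo $m$ in $[0,v]$ and in $X$, respectively.
The numbers $x_r$ determine $X$, and $x_r>0$ exactly when $r\in R$.
Let $r'$ be the residue of $v-r$.
The reflection $x\mapsto v-x$ exchanges the classes $r$ and $r'$ of $[0,v]$, and it maps $X$ to a set disjoint from $X$.
Hence
\[
\ell_r=\ell_{r'}\qquad\text{and}\qquad x_r+x_{r'}\le\ell_r .
\]

Suppose that $r\ne r'$, and write $\ell=\ell_r$.
According as none, one, or both of $r$ and $r'$ lie in $R$, the pair $(x_r,x_{r'})$ has at most $1$, $\ell$, or $\binom{\ell}{2}$ possible values.
We claim that
\[
\max\left\{1,\ \ell,\ \binom{\ell}{2}\right\}\le10^{\ell/5}.
\]
For $\ell=0,1,\ldots,5$, the left side is $1,1,2,3,6,10$, and the claim follows by taking fifth powers.
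For $\ell\ge5$, increasing $\ell$ by one multiplies the left side by $(\ell+1)/(\ell-1)\le3/2<10^{1/5}$.

The sum of $\ell_r$ over the unordered pairs $\{r,r'\}$ with $r\ne r'$ is at most $(v+1)/2\le N/2$.
These pairs therefore contribute a factor of at most $10^{N/10}$.
At most two residues satisfy $r=r'$, and each contributes a factor of at most $N+1$.
\end{proof}

\noindent
The base $10^{1/10}$ is smaller than $2^{1/3}$, because $1000<1024$.

\begin{thm} \label{Thm:nonfull}
For some $\theta<2^{1/3}$, only $O(\theta^N)$ canonical systems with largest coin $N$ are not full.
\end{thm}
\begin{proof}
Since $(3/\eta)^\eta\to1$ as $\eta\to0$, we can fix $\eta$ with $0<\eta<1$ and
\begin{equation} \label{Eq:eta}
(3/\eta)^{\eta}\,10^{1/10}<2^{1/3}.
\end{equation}
Fix the values of $m=c_n-c_{n-1}$, $g=c_{n-1}-c_{n-2}$, and $u=u(C)$; there are $O(N^3)$ choices.
For a system that is not full, $R=S\cap[0,m-1]$ is a proper subset of $[0,m-1]$.
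At least one of the following cases applies.
\begin{itemize}
\item[\textbullet] The case of $u\ge m$. \\
Fewer than $d^2$ holes are smaller than $m$, so there are at most $(N+1)^{d^2}=E(N)$ choices for $R$.
By Lemma~\ref{Lem:onehole}, there are at most $10^{N/10}E(N)$ systems.

\item[\textbullet] The case of $g\le\eta N$. \\
By Lemma~\ref{Lem:closed}(c), $R$ is a $g$-closed subset of $[0,N-1]$.
The number of such sets is at most
\[
\bigl(\lceil N/g\rceil+1\bigr)^g\le(3N/g)^g\le(3/\eta)^{\eta N},
\]
because $x\log(3N/x)$ increases for $0<x\le N$.
By Lemma~\ref{Lem:onehole}, there are at most $(N+1)^2(3/\eta)^{\eta N}10^{N/10}$ systems.

\item[\textbullet] The case of $u<m$ and $g>\eta N$. \\
We apply Lemma~\ref{Lem:count} with the pair $(2^{1/3},2^{2/3})$.
If $u\ge g$, take $t=1$ and $z=N-m$.
If $u<g$, take $t=2$ and $z=N-m-g$.
Either way, $z-u\le N-m-g$.
The number of systems is thus at most
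\[
2^{m/3}\,2^{(N-m-g)/3}E(N)\le2^{(1-\eta)N/3}E(N).
\]
\end{itemize}
By~\eqref{Eq:eta}, each of the three bounds has an exponential base smaller than $2^{1/3}$.
Any $\theta$ strictly between the largest of these bases and $2^{1/3}$ has the required property.
\end{proof}

We turn to the full systems.
Part (a) of the next lemma is known~\cite{Li22,Zhu22}, and part (b) follows from Li's theorem when $j/m$ is bounded.
We prove both, since we need an estimate that is uniform in $m$ and~$j$.

\begin{lemma} \label{Lem:sigma}
The numbers $\sigma(m,j)$ have the following properties.
\begin{itemize}
\item[(a)] If $m>j$, then $\sigma(m,j)=2^{m-j-1}s_j$.
\item[(b)] Uniformly for $m,j\ge1$, we have $\sigma(m,j)=O\bigl(2^m(5/4)^j\bigr)$. In particular, $s_j=O\bigl((5/2)^j\bigr)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $m>j$.
A semigroup counted by $\sigma(m,j)$ has the form
\[
\{0\}\cup(m+P)\cup(2m+Q)\cup\{x : x>2m+j\},
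\]
where $0\in P\subseteq[0,m-1]$ and $Q\subseteq[0,j-1]$.
Since $3m>2m+j$, a set of this form is closed under addition if and only if $(P+P)\cap[0,j]\subseteq Q$.
This condition involves only $P\cap[0,j]$ and $Q$, and it does not depend on $m$.
The elements of $[j+1,m-1]$ can be placed in $P$ freely, which proves (a).

By Lemma~\ref{Lem:bijection}, $\sigma(m,j)$ is at most the number of canonical systems with largest coin $3m+j$ and last gap $m$.
Lemma~\ref{Lem:gap} with the pair $(4/3,3/2)$ gives
\[
\sigma(m,j)\le(4/3)^m(3/2)^{m+j/2}E(3m+j)=2^m(3/2)^{j/2}E(3m+j).
\]
If $m\le j+1$, then $3m+j\le4j+3$, and the last factor is $2^{o(j)}$.
As $\sqrt{3/2}<5/4$, this proves (b) for $m\le j+1$.
The case $m>j+1$ follows from the case $m=j+1$ by (a).
\end{proof}

\begin{lemma} \label{Lem:fullcount}
The series in~\eqref{Eq:kappa} converges.
If $N=3q+\rho$ with $\rho\in\{0,1,2\}$, the number of numerical semigroups with $F(\Lambda)+m(\Lambda)\le N$ is $\kappa_\rho2^q+O\bigl((5/2)^{N/4}\bigr)$.
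\end{lemma}
\begin{proof}
By Lemma~\ref{Lem:sigma}(b), the $j$th term of the series is $O\bigl((5/4)^j2^{-j/3}\bigr)$.
The series converges because $5/4<2^{1/3}$.

Write $F=F(\Lambda)$ and $m=m(\Lambda)$, and note that $F\ne2m$.
First consider the semigroups with $F<2m$.
They consist of $0$, $m$, an arbitrary subset of $[m+1,2m-1]$, and all integers from $2m$ on.
For $2m\le N$, exactly $2^{\min\{m-1,\,N-2m\}}$ of them satisfy $F\le N-m$.
The range $2m>N$ contributes at most one semigroup in total, since there $F\ge m-1$.
Thus the number with $F<2m$ is
\begin{equation} \label{Eq:shallow}
\sum_{m=1}^{q}2^{m-1}+\sum_{m=q+1}^{\lfloor N/2\rfloor}2^{N-2m}+O(1)=\Bigl(1+\frac{2^\rho}{3}\Bigr)2^q+O(1).
\end{equation}

The number with $F>2m$ is the sum of $\sigma(m,j)$ over $m,j\ge1$ with $3m+j\le N$.
We compare it with
\begin{equation} \label{Eq:deep}
\sum_{j\ge1}\ \sum_{\substack{m\in\mathbb{Z}\\ 3m+j\le N}}2^{m-j-1}s_j
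=\sum_{j\ge1}s_j\,2^{\lfloor(N-j)/3\rfloor-j}
=2^q\sum_{j\ge1}s_j\,2^{\lfloor(\rho-j)/3\rfloor-j}.
\end{equation}
By Lemma~\ref{Lem:sigma}, the terms with $m>j$ agree, and every other term of either sum is $O\bigl(2^m(5/4)^j\bigr)$.
Up to a constant factor, the difference of the two sums is therefore at most
\[
\sum_{j\ge1}(5/4)^j\,2^{\min\{j,\,(N-j)/3\}}=O\bigl((5/2)^{N/4}\bigr).
\]
The last estimate holds because the summands increase geometrically up to $j=N/4$ and decrease geometrically afterwards.
Adding~\eqref{Eq:shallow} and~\eqref{Eq:deep} proves the lemma.
\end{proof}

The next theorem completes the proof of Proposition~\ref{Pro:main}.

\begin{thm} \label{Thm:main}
For some $\theta<2^{1/3}$, we have $A(N)=\kappa_\rho2^{\lfloor N/3\rfloor}+O(\theta^N)$, where $\rho$ is the remainder of $N$ modulo~$3$.
All but $O(\theta^N)$ of these systems have the form $C(\Lambda,N)$ for a numerical semigroup $\Lambda$ with $F(\Lambda)+m(\Lambda)\le N$.
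\end{thm}
\begin{proof}
Combine Lemma~\ref{Lem:bijection}, Theorem~\ref{Thm:nonfull}, and Lemma~\ref{Lem:fullcount}.
Here $(5/2)^{1/4}<2^{1/3}$ because $125<128$.
\end{proof}

\section{Generalization and conclusion} \label{Section4}

We now return to the question of how often a canonical system survives the removal of its largest coin.
For $k\ge1$, let $A_k(N)$ be the number of systems with largest coin $N$ and $n\ge k$ whose $k$ longest leading subsystems are all canonical.
In the terminology of~\cite{AdAd10}, their {\tt +/-} class ends with at least $k$ plus signs.
Thus $A_1(N)=A(N)$, and $A_2(N)$ counts the canonical systems covered by Theorem~\ref{Thm:onepoint}.
Define
\[
\gamma_k=\max_{b\in\mathbb{Z},\ b\ge2}b^{1/(2b+k-2)}.
\]
The function being maximized is unimodal in $b$, and a comparison of neighboring values gives
\[
\gamma_1=2^{1/3},\qquad\gamma_2=3^{1/6},\qquad\gamma_3=3^{1/7},\qquad\gamma_4=4^{1/10}.
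\]

\begin{thm} \label{Thm:general}
For every fixed $k\ge1$, we have $A_k(N)=\gamma_k^{\,N+O(N^{2/3}\log N)}$ as $N\to\infty$.
\end{thm}
\begin{proof}
\emph{Upper bound}.
There are at most $N^k$ systems with $n=k$, so assume that $n>k$.
Let $z$ and $m$ be the largest coin and the last gap of the canonical system $C^*=(c_1,\ldots,c_{n-k+1})$.
Each of the $k-1$ later gaps of $C$ is the last gap of a canonical system that has $m$ among its gaps.
By Lemma~\ref{Lem:closed}(b), each of them is at least $m$, so $z+(k-1)m\le N$.

The pair $(\gamma_k^k,\gamma_k^2)$ is admissible by the definition of $\gamma_k$.
For given $z$ and $m$, Lemma~\ref{Lem:gap} bounds the number of choices for $C^*$ by
\[
\gamma_k^{\,km}\gamma_k^{\,z-m}E(N)\le\gamma_k^{\,N}E(N).
\]
There are at most $N^{k+1}$ choices for $z$, $m$, and the later coins.

\emph{Lower bound}.
Let $b$ attain the maximum in the definition of $\gamma_k$.
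Put $m=\lfloor N/(2b+k-2)\rfloor$, and let $N$ be so large that $m\ge2$.
Choose integers $w_1,\ldots,w_{m-1}\in[b-1,2b-2]$ arbitrarily.
For $0\le i<k$, define
\[
\Lambda_i=m\mathbb{Z}_{\ge0}\cup\{xm+r : 1\le r<m,\ x\ge w_r+i\},\qquad N_i=N-(k-1-i)m.
\]
The set $\Lambda_i$ is closed under adding $m$, and it contains every integer from $(2b-2+i)m$ on.
Its elements that are not multiples of $m$ exceed $(b-1+i)m$, so the sum of two of them is in $\Lambda_i$.
Hence $\Lambda_i$ is a numerical semigroup with multiplicity $m$, and
\[
F(\Lambda_i)+m<(2b-1+i)m\le N_i .
\]
By Lemma~\ref{Lem:bijection}, $C(\Lambda_i,N_i)$ is canonical.

For $i<k-1$ we have $\Lambda_{i+1}=\{0\}\cup(m+\Lambda_i)$, so $C(\Lambda_{i+1},N_{i+1})$ is obtained from $C(\Lambda_i,N_i)$ by appending the coin $N_{i+1}$.
Thus $C(\Lambda_{k-1},N)$ is counted by $A_k(N)$.
Different choices of the $w_r$ give different semigroups and hence different systems.
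Therefore $A_k(N)\ge b^{m-1}\ge b^{-2}\gamma_k^{\,N}$.
\end{proof}

\begin{corollary} \label{Cor:rare}
Among the canonical systems with largest coin $N$, the proportion for which $C'$ is also canonical is $(3/4)^{N/6+o(N)}$.
\end{corollary}
\begin{proof}
This follows from Theorem~\ref{Thm:general}, since $\gamma_2/\gamma_1=(3/4)^{1/6}$.
\end{proof}

\noindent
If all leading subsystems are canonical, then the gaps are nondecreasing by Lemma~\ref{Lem:closed}(b).
The number of such systems is at most the number of partitions of $N$, which is subexponential.

The next theorem shows that a typical canonical system has a long sequence of noncanonical leading subsystems, all of which are repaired by the largest coin.
Its proof is given in \ref{appendB}.

\begin{thm} \label{Thm:typical}
Let $C$ be chosen uniformly at random from the canonical systems with largest coin $N$, and let $\omega=\omega(N)$ tend to infinity arbitrarily slowly.
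As $N\to\infty$, (a) and (b) hold with probability tending to $1$:
\begin{itemize}
\item[(a)] every positive integer up to $N/3-\omega$ is a coin, and $|c_{n-1}-2N/3|\le\omega$;
\item[(b)] the subsystem $(c_1,\ldots,c_i)$ is noncanonical for every $i<n$ with $c_i\ge N/3+\omega$.
\end{itemize}
Moreover, $(n-N/2)/\sqrt{N/12}$ converges in distribution to a standard normal variable.
\end{thm}

To summarize, we have determined the asymptotic number of canonical systems with largest coin $N$, characterized almost all of them, and shown that the one-point theorem covers an exponentially small proportion.
These results concern an unrestricted number of types of coins, and they do not compare the two cases when $n$ is fixed.
The value of $\theta$ obtained from our proof is very close to $2^{1/3}$.
Two questions that remain are the true growth rate of the number of canonical systems that are not full, and the size of the subexponential factor in $A_k(N)$ for $k\ge2$.

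\appendix
\section{Proof of Lemma~\ref{Lem:container}} \label{appendA}

\begin{proof}
For $x\in[0,z]$, let $\Gamma(x)=\{t-x : t\in T\}$.
This is a subset of $[0,y]$ with $d^2$ elements.
For $Y\subseteq[0,z]$, let $\Gamma(Y)=\bigcup_{x\in Y}\Gamma(x)$ and
\[
U(Y)=\bigl\{x\in[0,z]\setminus\Gamma(Y) : |\Gamma(x)\setminus\Gamma(Y)|<d\bigr\}.
\]
We take the family of the sets $U(Y)$ with $|Y|\le(y+1)/d$.
It has at most $(y+2)^{(y+1)/d}$ members.

Let $X\subseteq[0,z]$ satisfy $(X+X)\cap T=\emptyset$.
Start with $Y=\emptyset$, and add an element $x\in X$ to $Y$ as long as there is one with $|\Gamma(x)\setminus\Gamma(Y)|\ge d$.
Each step enlarges $\Gamma(Y)\subseteq[0,y]$ by at least $d$ elements, so the process ends with $|Y|\le(y+1)/d$.
At that point, every $x\in X$ satisfies $|\Gamma(x)\setminus\Gamma(Y)|<d$.
Also, $X$ is disjoint from $\Gamma(Y)$ because $Y\subseteq X$.
Hence $X\subseteq U(Y)$.

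To bound the size of $U=U(Y)$, count the pairs $(x,x')\in U\times\Gamma(Y)$ with $x+x'\in T$.
Each $x$ occurs in more than $d^2-d$ pairs, and each $x'$ occurs in at most $d^2$ pairs.
Since $U$ and $\Gamma(Y)$ are disjoint subsets of $[0,y]$, we obtain
\[
(d^2-d)|U|\le d^2|\Gamma(Y)|\le d^2(y+1-|U|).
\]
Therefore $2|U|\le y+1+|U|/d\le(1+1/d)(y+1)$.
\end{proof}

\section{Proof of Theorem~\ref{Thm:typical}} \label{appendB}

\begin{proof}
We first show that the last gap is close to $N/3$.
Let $Z_m$ be the number of full canonical systems with largest coin $N$ and last gap $m$.
If $3m\le N$, Lemmas~\ref{Lem:bijection} and~\ref{Lem:sigma}(b) give
\[
Z_m=2^{m-1}+\sum_{j=1}^{N-3m}\sigma(m,j)=O\bigl(2^m(5/4)^{N-3m}\bigr)=O\bigl(2^{N/3}(125/128)^{N/3-m}\bigr).
\]
If $3m>N$, the corresponding semigroups have $F<2m$, and the count preceding~\eqref{Eq:shallow} gives
\[
Z_m\le2^{N-2m+1}=2\cdot2^{N/3}\,4^{N/3-m}.
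\]
Let $w$ be a positive integer.
By Theorem~\ref{Thm:main}, the probability that $C$ is not full or that $|m-N/3|>w$ is $O\bigl((125/128)^w\bigr)+o(1)$, with an absolute implied constant.
Since $w$ can be arbitrarily large, it suffices to prove the assertions for fixed $w$, conditionally on $C$ being full with a given last gap $m$ such that $|m-N/3|\le w$.
All estimates below are uniform in such $m$, and their constants may depend on~$w$.

Under this condition, $[0,m-1]\subseteq S$ and $c_{n-1}=N-m$, so (a) holds for large $N$.
Moreover, $C=C(\Lambda,N)$, where $\Lambda$ is uniform among the numerical semigroups with multiplicity $m$ and $F(\Lambda)\le N-m$.

Let $I$ be the set of integers strictly between $N/3+2w$ and $2N/3-2w$.
Every $\lambda\in I$ satisfies
\[
m<\lambda<2m,\qquad \lambda\le N-m,\qquad \lambda+m>N-m.
\]
By the first two conditions, removing $\lambda$ from $\Lambda$ leaves a numerical semigroup with multiplicity $m$ and Frobenius number at most $N-m$.
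By the first and third conditions, the same is true after adding $\lambda$ to $\Lambda$.
Hence $\Lambda\cap I$ is a uniformly random subset of $I$.
As $I$ is invariant under $x\mapsto N-x$, its elements are coins independently with probability $1/2$.
Now $n=N/3+|S\cap I|+O(1)$ and $|I|=N/3+O(1)$.
The limit law for $n$ follows from the central limit theorem for the binomial distribution.

It remains to prove (b).
Let $t$ be an integer with $N/3+\omega\le t\le N-m$.
Put $J=I\cap[0,t-1]$ and $L=|J|$, so that $L=t-N/3+O(1)$ and $\max J=t-O(1)$.
Suppose that $t$ is the largest coin of a canonical leading subsystem, and let $g$ be the last gap of that subsystem.
\begin{itemize}
\item[\textbullet] The case of $g\le L/2$. \\
The interval $J$ contains at least $L/2$ pairs $\{x,x+g\}$.
They are the edges of disjoint paths, so at least $L/4$ of them are pairwise disjoint.
By Lemma~\ref{Lem:closed}(b), no pair consists of a hole $x$ and a coin $x+g$.
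For each value of $g$, this has probability at most $(3/4)^{L/4}$.
\item[\textbullet] The case of $g>L/2$. \\
All integers strictly between $t-L/2$ and $t$ are holes, and $L/2-O(1)$ of them lie in $J$.
This has probability $O(2^{-L/2})$.
\end{itemize}
The probability for a given $t$ is thus $O\bigl(L(3/4)^{L/4}\bigr)$.
The sum of these bounds over $t\ge N/3+\omega$ is at most a constant times a tail of a convergent series, and it tends to zero as $\omega\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AdAd10}
A.~Adamaszek, M.~Adamaszek, Combinatorics of the change-making problem, European J. Combin. 31 (2010) 47--63; arXiv:0801.0120.

\bibitem{Ba90}
J.~Backelin, On the number of semigroups of natural numbers, Math. Scand. 66 (1990) 197--215.

\bibitem{Cai09}
X.~Cai, Canonical coin systems for change-making problems, arXiv:0809.0400.

\bibitem{CoCoSt08}
L.~J.~Cowen, R.~Cowen, A.~Steinberg, Totally greedy coin sets and greedy obstructions, Electron. J. Combin. 15 (2008) R90.

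\bibitem{HuLe76}
T.~C.~Hu, M.~L.~Lenard, Optimality of a heuristic solution for a class of knapsack problems, Oper. Res. 24 (1976) 193--196.

\bibitem{KlWi82}
D.~J.~Kleitman, K.~J.~Winston, On the number of graphs without 4-cycles, Discrete Math. 41 (1982) 167--172.

\bibitem{KoZa94}
D.~Kozen, S.~Zaks, Optimal bounds for the change-making problem, Theoret. Comput. Sci. 123 (1994) 377--388.

\bibitem{Li22}
S.~Li, Counting numerical semigroups by Frobenius number, multiplicity, and depth, arXiv:2208.14587.

\bibitem{MaNeTr75}
M.~J.~Magazine, G.~L.~Nemhauser, L.~E.~Trotter Jr., When the greedy solution solves a class of knapsack problems, Oper. Res. 23 (1975) 207--217.

\bibitem{Pe05}
D.~Pearson, A polynomial-time algorithm for the change-making problem, Oper. Res. Lett. 33 (2005) 231--234.

\bibitem{PeSeBr24}
H.~P\'erez-Ros\'es, J.~M.~Serradilla-Merinero, M.~Bras-Amor\'os, Greedy sets and greedy numerical semigroups, arXiv:2412.10884.

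\bibitem{Sa15}
W.~Samotij, Counting independent sets in graphs, European J. Combin. 48 (2015) 5--18.

\bibitem{SuMi21}
Y.~Suzuki, R.~Miyashiro, Characterization of canonical systems with six types of coins for the change-making problem, arXiv:2111.12392.

\bibitem{VaZh23}
C.~A.~Van Cott, Q.~Zhang, The change-making problem for six coin values and beyond, arXiv:2303.00078.

\bibitem{Yo24}
A.~J.~Young, Completely greedy coin sets, arXiv:2407.19137.

\bibitem{Zhu22}
D.~G.~Zhu, Sub-Fibonacci behavior in numerical semigroup enumeration, arXiv:2202.05755.

\end{thebibliography}

\end{document}
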